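# SHARP CONDITIONS FOR THE CONVERGENCE OF SIMULATION-BASED POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

Simulation-based policy iteration (SBPI) improves each policy using a fresh simulation estimate of its value. Cooper, Henderson, and Lewis gave a sufficient condition for its almost-sure convergence in recurrent average-reward Markov decision processes. We weaken that condition and, for estimators with nondegenerate noise, remove the recurrence assumption. The new condition is necessary and sufficient in unichain models, and it guarantees eventual gain optimality in every finite model. An example shows that nondegeneracy cannot be dropped. We then determine the run lengths that are required. For nondecreasing simulation budgets, growth faster than $\log j$ at iteration $j$ suffices for all finite models, and no consistent black-box estimator can manage with less. For the regenerative ratio estimator the critical order is $(\log j)^2$, and we identify the critical constant through an isoperimetric inequality.

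## 1. INTRODUCTION

Policy iteration (PI) solves an average-reward Markov decision process (MDP) by alternating two operations. It evaluates the current decision rule by solving the *average evaluation equations* (AEE), and it passes to a rule that is greedy for the solution. When the AEE are too large to solve, their solution can be estimated by simulation. The resulting method, SBPI, goes back to Bertsekas [2] and Cao [6]. In this article, we ask exactly when SBPI settles on optimal decision rules with probability 1.

The basic result is Theorem 4.2 of Cooper, Henderson, and Lewis [9]. It concerns *recurrent* MDPs, in which every decision rule induces an irreducible chain. Let $q_j$ be the smallest probability, over all decision rules, that the estimate at iteration $j$ permits only improvements that exact PI could make. The theorem states that SBPI is almost surely absorbed in the optimal set if $\sum_j(1-q_j)<\infty$. For their ratio estimator with $n_j$ regenerative cycles, those authors deduce the sufficient condition $\sum_j1/n_j<\infty$. For an estimator based on perfect sampling, they show that $\sum_j\gamma^{n_j}<\infty$ for all $\gamma\in(0,1)$ is enough.

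Fang and Cao [11] and Cao [7] give sufficient conditions for online versions of the algorithm in ergodic models. He, Fu, and Marcus [13] propose a temporal-difference version for unichain models. Error bounds for PI with inexact evaluation are available in discounted models [12] and in irreducible average-reward models [15]. To our knowledge, none of this work gives a necessary and sufficient condition for almost-sure convergence, or a convergence theorem for SBPI without assumptions on the chain structure.

Our first contribution is Theorem 4.4, which applies to every finite MDP. It identifies a set $V$ of gain-optimal rules at which the error probabilities must be summable. At all other rules they need only tend to zero. In unichain models, SBPI converges with probability 1 if this series converges, and with probability 0 if it diverges. The theorem assumes that the estimation error can point in every direction, and a counterexample shows that such an assumption is needed once recurrence is dropped. For recurrent models, sufficiency holds without it (Proposition 4.5), so our results contain the theorem of [9].

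Our second contribution is a set of sharp run-length conditions. We characterize the simulation budgets with which SBPI can be made to converge in all finite MDPs. For the ratio estimator of [9], we replace $\sum_j1/n_j<\infty$ by a necessary and sufficient condition for convergence in all recurrent MDPs. For nondecreasing run lengths it reads $n_j/(\log j)^2\to\infty$. When the optimal rule is unique and an irreducibility condition holds, we also find the critical multiple of $(\log j)^2$ for the given model.

Other algorithms handle noise and chain structure differently. Optimistic policy iteration averages estimates across iterations [17,20]. Boone and Tuynman [4] apply PI with shrinking tolerances to an empirical model of a communicating MDP. Yu and Heidt [21] obtain eventual gain optimality in multichain models by combining Q-learning with a decomposition of the state space. The algorithm studied here retains only its current decision rule and uses neither tolerances nor a decomposition.

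Section 2 fixes notation, and Section 3 gives the counterexample. Section 4 proves the convergence criterion, Section 5 derives the run-length conditions, and Section 6 concludes.

## 2. MARKOV DECISION PROCESS BACKGROUND

The state space $\mathbb X$ and the action sets $A_x$ are finite. Action $a$ in state $x$ earns $r(x,a)$, and the row vector $p_{xa}$ is the law of the next state. We assume that distinct actions in a state have distinct rows. This loses nothing, since among actions with a common row we may keep one with the largest reward. Let $D=\prod_xA_x$ be the set of decision rules. Write $r_d$ and $P_d$ for the reward vector and transition matrix of $d\in D$, and $\|\cdot\|$ for the maximum norm. The MDP is *unichain* if every $P_d$ has a single recurrent class.

Let $P_d^*$ be the Cesàro limit of the powers of $P_d$. The *gain* of $d$ is $g_d=P_d^*r_d$, and $d$ is *gain optimal* if $g_d\ge g_{d'}$ for all $d'\in D$. We use the following facts from Puterman [19, Chaps. 6, 8, and 9].

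1. The *bias* $h_d$ is the unique vector with $P_d^*h_d=0$ for which $(g_d,h_d)$ solves the AEE
$$P_dg=g,\qquad g+h=r_d+P_dh.\tag{2.1}$$
For each real $M$, the pair $(g_d,h_d+Mg_d)$ is also a solution. In a unichain model, $g_d$ is constant and (2.1) determines $h$ up to a constant.

2. The $\lambda$-discounted value of $d$ satisfies
$$v_d^\lambda=\frac{g_d}{1-\lambda}+h_d+o(1)\qquad\text{as }\lambda\uparrow1.\tag{2.2}$$

3. If $d'$ maximizes $r_{d'}+\lambda P_{d'}v_d^\lambda$, then $v_{d'}^\lambda\ge v_d^\lambda$. Equality holds only if $v_d^\lambda$ is the optimal discounted value $v_*^\lambda$.

Among the actions that maximize $p_{xa}g_d$, let $A_x(d)$ consist of those that maximize $r(x,a)+p_{xa}h_d$. Then
$$\phi(d)=\prod_xA_x(d)$$
is the set of exact improvements of $d$. Put $D^*=\{d:d\in\phi(d)\}$. In unichain models the first maximization is vacuous, and Lemma 4.3 shows that $D^*$ is the set of maximizers in the average optimality equations $g+h=\max_d\{r_d+P_dh\}$. Thus $\phi$ and $D^*$ extend the objects so denoted in [9].

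Fix an ordering of the states. For a vector $v$, let $\Gamma(v)$ be the rule that chooses in each state a maximizer of $r(x,a)+p_{xa}v$, breaking ties in favor of the lexicographically largest row. This is one of the tie-breaking conventions permitted in [9].

**Simulation-based policy iteration algorithm**

- **Step (i). Initialization.** Fix $d_0\in D$ and real numbers $M_0,M_1,\dots$. Set $j=0$.
- **Step (ii). Evaluation.** Simulate an estimate $\hat h_j(d_j)$ of the AEE solution $h_{d_j}+M_jg_{d_j}$.
- **Step (iii). Improvement.** Set $d_{j+1}=\Gamma(\hat h_j(d_j))$.
- **Step (iv). Iteration.** Increase $j$ by one and go to Step (ii).

Constant vectors have no effect on Step (iii). In unichain models we may therefore take $M_j=0$ and estimate any solution of the AEE, which gives the algorithm of [9]. In multichain models we will let $M_j\to\infty$. Adding a large multiple of the gain to merge the two maximizations is a classical device [19, Sect. 9.1].

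## 3. A COUNTEREXAMPLE

Exact PI needs a tie-breaking rule outside the recurrent class, as noted in [9], and approximate gains can make multichain PI cycle [14]. Here we show that Theorem 4.2 of [9] already fails for unichain models, with one of that article's estimators and with any tie-breaking rule.

Take the states $0,1,2$, with arithmetic modulo 3. In state $x$, the action *forward* leads to $x+1$ and earns $1$, while *back* leads to $x-1$ and earns $-1$. Every recurrent class has at least two states, so the model is unichain. The optimal gain is 1. Let $d^{(x)}$ go back in state $x$ and forward elsewhere. Its gain is 0.

We use the relative value estimator of [9, Sect. 5.2]. It estimates the gain by the average $g^n$ of the first $n$ rewards, and then sums $r-g^n$ until a reference state is reached. For $d^{(x)}$, take $x$ as both the reference state and the initial state of the gain run. For each other rule, take one of its recurrent states. Let the run lengths $n_j$ be odd and tend to infinity. All estimation errors are deterministic and $O(1/n_j)$, so $q_j=1$ for all large $j$.

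Under $d^{(0)}$ with $n$ odd, $g^n=-1/n$, and the estimate is
$$\hat h(0)=0,\qquad \hat h(1)=2+2/n,\qquad \hat h(2)=1+1/n.$$
The improvement step compares the following values.

| State | Forward | Back |
|---|---|---|
| 0 | $3+2/n$ | $1/n$ |
| 1 | $2+1/n$ | $-1$ |
| 2 | $1$ | $1+2/n$ |

The unique greedy rule is $d^{(2)}$. By symmetry, SBPI repeats the cycle $d^{(0)},d^{(2)},d^{(1)}$ forever, and its gain remains 0.

The exact values have a tie in state 2, and the estimation error always resolves it in the same direction. Longer runs do not help. The next section shows that random errors remove this obstruction.

## 4. THE CONVERGENCE CRITERION

As in [9], we assume throughout that $\hat h_j(d)=\zeta_j(d,U_j)$ for deterministic maps $\zeta_j$ and independent random elements $U_j$. Then $\{d_j\}$ is a nonhomogeneous Markov chain. Define
$$z_j(d)=\hat h_j(d)-h_d-M_jg_d,\qquad e_j(d)=P\big(\Gamma(\hat h_j(d))\notin\phi(d)\big).$$
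We say that iteration $j$ is an *error* if $d_{j+1}\notin\phi(d_j)$. In the setting of [9], $e_j(d)\le1-q_j$. We consider two conditions.

- **(H1) Consistency.** For each $d\in D$, $e_j(d)\to0$.
- **(H2) Nondegeneracy.** For each $d\in D$ and each nonempty open cone $C\subseteq\mathbb R^{\mathbb X}$ that is invariant under addition of constant vectors, $\liminf_jP(z_j(d)\in C)>0$.

Condition (H2) concerns only the direction of the error, so the error may shrink at any rate.

Noise can select only some members of $\phi(d)$. For $d'\in\phi(d)$, let
$$C(d,d')=\{z:\ p_{x,d'(x)}z>p_{xa}z\ \text{ for all }x\text{ and all }a\in A_x(d)\setminus\{d'(x)\}\}.$$
This is an open cone, invariant under addition of constants. Draw an arc $d\to d'$ when $d'\in\phi(d)$ and $C(d,d')\ne\emptyset$. Define
$$V=\{d'\in D:\ d'\text{ can be reached along arcs from every }d\in D\}.$$
The set $V$ depends only on the MDP. Three lemmas describe it.

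**LEMMA 4.1:** *Let $v=h_d+Mg_d+z$.*

*(a) There are $M_*<\infty$ and $\delta>0$, depending only on the MDP, such that every rule greedy for $v$ lies in $\phi(d)$ whenever $M\ge M_*$ and $\|z\|\le\delta$. In unichain models, $M$ may be arbitrary.*

*(b) If $\Gamma(v)\in\phi(d)$, then $d\to\Gamma(v)$. If also $z\in C(d,d')$, then $\Gamma(v)=d'$.*

**PROOF:** For $b\in A_x(d)$ and $a\notin A_x(d)$, the advantage of $b$ over $a$ with respect to $v$ is
$$M(p_{xb}-p_{xa})g_d+\big[r(x,b)-r(x,a)+(p_{xb}-p_{xa})h_d\big]+(p_{xb}-p_{xa})z.$$
Either the coefficient of $M$ is positive, or it is zero and the bracket is positive. Only the second case occurs in unichain models. Finiteness gives (a).

For (b), observe that $r(x,a)+p_{xa}(h_d+Mg_d)$ is constant on $A_x(d)$. Hence $\Gamma(v)(x)$ maximizes $p_{xa}z$ over $A_x(d)$, which gives the second assertion. It also has the lexicographically largest row among these maximizers. Therefore $z+(\eta,\eta^2,\dots,\eta^{|\mathbb X|})\in C(d,\Gamma(v))$ for small $\eta>0$. ■

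The next lemma uses Blackwell's idea [3] of taking a discount factor close to 1. Discounting enters only the proof.

**LEMMA 4.2:** *The set $V$ is nonempty, no arc leaves it, and all its members are gain optimal. It contains a rule $d^\circ$ with $d^\circ\to d^\circ$. From every $d\in D$ to every $d'\in V$ there is a path of length exactly $2|D|$.*

**PROOF:** By (2.2),
$$\lambda v_d^\lambda=h_d+\frac{\lambda}{1-\lambda}g_d+o(1).$$
Fix $\lambda$ so close to 1 that Lemma 4.1(a) applies to each of these vectors, and so that $g_d(x)<g_{d'}(x)$ always implies $v_d^\lambda(x)<v_{d'}^\lambda(x)$. Lemma 4.1(b) gives $d\to\Gamma(\lambda v_d^\lambda)$ for every $d$.

These arcs are steps of discounted PI. By fact 3 of Section 2, they lead from any rule to $d^\circ=\Gamma(\lambda v_*^\lambda)$ in at most $|D|$ steps, and $d^\circ\to d^\circ$. Thus $V$ is the set of rules reachable from $d^\circ$, and no arc leaves it. Waiting at $d^\circ$ gives paths of length exactly $2|D|$. The rule $d^\circ$ is discount optimal, so it is gain optimal by the choice of $\lambda$.

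It remains to show that $d'\in\phi(d)$ implies $g_{d'}\ge g_d$. The vector $P_{d'}g_d-g_d$ is nonnegative and is annihilated by $P_{d'}^*$, so it vanishes on the recurrent states of $d'$. At such a state $x$, the action $d(x)$ also maximizes $p_{xa}g_d$. Consequently $r_{d'}+P_{d'}h_d\ge g_d+h_d$ at $x$. Since $P^*_{d'}$ charges only recurrent states, applying it gives $g_{d'}\ge P_{d'}^*g_d\ge g_d$. ■

**LEMMA 4.3:** *In a unichain model, $V\subseteq D^*$ and $\phi(d)=D^*$ for every $d\in D^*$. The set of maximizers for any solution of the average optimality equations is $D^*$.*

**PROOF:** Let $d\in D^*$ and $d'\in\phi(d)$. Then $r_{d'}+P_{d'}h_d=g_d+h_d$, so $h_{d'}-h_d$ is constant. Hence $\phi(d')=\phi(d)$ and $d'\in D^*$. Following a path from $d$ to $d^\circ$, we obtain
$$d\in\phi(d)=\phi(d^\circ)\subseteq D^*\qquad\text{for every }d\in D^*.$$
Since $d^\circ\in D^*$, the first sentence of the lemma follows. If $d$ is a maximizer for a solution $(g,h)$ of the optimality equations, then $h-h_d$ is constant. The set of maximizers is therefore $\phi(d)$, which contains $d$ and so equals $D^*$. ■

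We can now state the main result. Put
$$e_j=\max_{d\in V}e_j(d).$$

**THEOREM 4.4:** *Consider SBPI for an arbitrary finite MDP and an arbitrary initial rule. Suppose that (H1) and (H2) hold.*

*(a) If $\sum_je_j<\infty$, then almost surely there are finitely many errors and $d_j\in V$ for all large $j$. In particular, $d_j$ is gain optimal for all large $j$.*

*(b) If $\sum_je_j=\infty$, then almost surely there are infinitely many errors.*

*(c) If the MDP is unichain, then*
$$P(d_j\in D^*\text{ for all large }j)=\begin{cases}1&\text{if }\sum_je_j<\infty,\\0&\text{if }\sum_je_j=\infty.\end{cases}\tag{4.1}$$

*(d) For any $F\subseteq D$, such as the set of gain-optimal rules, the probability that $d_j\in F$ for all large $j$ is 1 if $\sum_jP(d_j\notin F)<\infty$, and is 0 otherwise.*

**PROOF:** For each arc $d\to d'$, Lemma 4.1(b) gives
$$P\big(\Gamma(\hat h_j(d))=d'\big)\ge P\big(z_j(d)\in C(d,d')\big)-e_j(d).$$
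By (H1) and (H2), the right side is bounded away from zero for large $j$. Put $m=2|D|$. By Lemma 4.2, there are $\rho\in(0,1)$ and $j_0$ such that
$$P(d_{j+m}=d'\mid d_j=d)\ge\rho\qquad(j\ge j_0,\ d\in D,\ d'\in V).\tag{4.2}$$

We first establish a converse to the Borel–Cantelli lemma by the usual second-moment method. If each event $B_j$ is determined by $(d_j,d_{j+1})$, we claim that
$$\sum_jP(B_j)=\infty\quad\Longrightarrow\quad P(B_j\text{ infinitely often})=1.\tag{4.3}$$
By (4.2), every $m$-step kernel starting at or after time $j_0$ contracts total variation distance by a factor of at most $1-\rho$. Therefore, for $k>j\ge j_0$,
$$|P(B_j\cap B_k)-P(B_j)P(B_k)|\le P(B_j)(1-\rho)^{\lfloor(k-j-1)/m\rfloor}.$$
The count $N_J=\sum_{j=j_0}^JI(B_j)$ thus satisfies $\operatorname{var}N_J\le(1+2m/\rho)EN_J$. If $EN_J\to\infty$, Chebyshev's inequality gives $P(N_J\le EN_J/2)\to0$. Since $N_J$ is nondecreasing, (4.3) follows.

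For (a), (4.2) and (4.3) show that $V$ is visited infinitely often. The probability that $d_j\in V$ and iteration $j$ is an error is at most $e_j$, so this happens only finitely often. By Lemmas 4.1(b) and 4.2, a step from $V$ that is not an error remains in $V$. This proves (a).

For (b), choose $d\in V$ with $\sum_je_j(d)=\infty$, and let
$$B_j=\{d_j=d,\ d_{j+1}\notin\phi(d)\}.$$
By (4.2), $P(B_j)\ge\rho\,e_j(d)$ for $j\ge j_0+m$. Hence these events occur infinitely often. In a unichain model, $V\subseteq D^*$ and $\phi(d)=D^*$ by Lemma 4.3, so we have also proved (c).

Part (d) follows from the Borel–Cantelli lemma and (4.3) with $B_j=\{d_j\notin F\}$. ■

In recurrent models, sufficiency does not require (H2). Neither does necessity when the optimal rule is unique.

**PROPOSITION 4.5:** *Suppose that the MDP is recurrent and that (H1) holds. If $\sum_j\max_{d\in D^*}e_j(d)<\infty$, then almost surely $d_j\in D^*$ for all large $j$. If $D^*=\{d^*\}$ and this series diverges, then that event has probability 0.*

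**PROOF:** Let $d\notin D^*$ and $d'\in\phi(d)$. The vector $r_{d'}+P_{d'}h_d-h_d-g_d$ is nonnegative and nonzero. All entries of $P_{d'}^*$ are positive, so $g_{d'}>g_d$. Thus $|D|$ consecutive iterations without error end in $D^*$. As in [9, Remark 4.4], (H1) gives $P(d_j\in D^*)\to1$, and so $D^*$ is almost surely visited infinitely often. If the series converges, Lemma 4.3 and the Borel–Cantelli lemma show that $D^*$ is left only finitely often.

For the converse, $P(d_j=d^*\text{ for all }j\ge k)\le\prod_{j\ge k}(1-e_j(d^*))=0$ for every $k$. ■

*Remark 4.6:* Consider a unichain model in which $\hat h_j(d)$ is the mean of $n_j\to\infty$ independent copies of a square-integrable unbiased estimator $H_d$ of an AEE solution. Then (H1) holds by Lemma 4.1(a). If $\operatorname{var}(u\cdot H_d)>0$ for every nonzero $u$ whose entries sum to zero, the central limit theorem gives (H2). The simulation noise itself then prevents cycling. For a deliberate perturbation scheme that removes degeneracy in exact PI, see [1].

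*Remark 4.7:* Suppose that ties are broken by another function of the current rule and estimate, with $e_j(d)$ defined accordingly. The proofs of Proposition 4.5 and Theorem 4.4(b),(d) are unchanged. The lexicographic convention serves only to keep error-free steps inside $V$. Without it, the sufficiency half of (c) holds with $D^*$ in place of $V$.

## 5. RUN LENGTHS FOR SIMULATION ESTIMATES

We now translate the criterion into conditions on simulation effort. Let the positive integer $b_j$ be the budget of simulated transitions per state at iteration $j$. Sections 5.1 and 5.2 show that the decisive condition is
$$\sum_j\gamma^{b_j}<\infty\qquad\text{for every }\gamma\in(0,1).\tag{5.1}$$
This holds if $b_j/\log j\to\infty$. For nondecreasing budgets the two statements are equivalent, because summability then forces $j\gamma^{b_j}\to0$. Section 5.3 treats the ratio estimator, which needs longer runs.

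### 5.1. An Estimator for Arbitrary Models

Assume (5.1). Choose positive integers $L_j\to\infty$ with
$$L_j^5\le b_j,\qquad\sum_j\exp(-b_j/L_j^4)<\infty.\tag{5.2}$$
To see that this is possible, take $J_1<J_2<\cdots$ with $\sum_{j\ge J_k}\exp(-b_j/k^4)\le e^{-k}$. Then $b_j\ge k^5$ for $j\ge J_k$. Put $L_j=k$ for $J_k\le j<J_{k+1}$, and $L_j=1$ for $j<J_1$. When $b_j/\log j\to\infty$, one can simply use $L_j=\lfloor(b_j/\log j)^{1/5}\rfloor$ for large $j$.

At iteration $j$, write $L=L_j$ and $n=\lfloor b_j/L\rfloor$. Simulate $n$ independent paths $X^{x,i}$ from each state $x$ under $d$, and set
$$\hat h_j(d)(x)=\frac1n\sum_{i=1}^n\sum_{t=0}^{L-1}\Big(1-\frac tL\Big)r_d(X_t^{x,i})+\frac{Z_j(x)}{\sqrt L}.\tag{5.3}$$
Here the $Z_j(x)$ are uniform on $[-1,1]$ and independent of each other and of the paths. No parameter of the estimator depends on the chain structure.

**PROPOSITION 5.1:** *Under (5.1) and (5.2), the estimator (5.3) satisfies (H1), (H2), and $\sum_je_j<\infty$ in every finite MDP, with $M_j=(L_j+1)/2$. Hence SBPI almost surely produces only gain-optimal rules from some iteration onward.*

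**PROOF:** By (2.1), $\sum_{t<k}P_d^tr_d=kg_d+h_d-P_d^kh_d$. Averaging over $k=1,\dots,L$ gives
$$E\hat h_j(d)=M_jg_d+h_d-\frac1L\sum_{k=1}^LP_d^kh_d.$$
Since $P_d^*h_d=0$, the vector $h_d$ lies in the range of $I-P_d$. The last sum therefore telescopes, and $Ez_j(d)=O(1/L)$.

Each path sum in (5.3) is bounded by $L\|r_d\|$, and $n\ge L^4$. The sample mean thus has standard deviation $O(1/L)$. It follows that $\sqrt{L_j}\,z_j(d)$ converges in distribution to the uniform law on $[-1,1]^{\mathbb X}$. This law charges every nonempty open cone, so the portmanteau theorem gives (H2).

For large $j$, we have $M_j\ge M_*$, and the bias and the last term of (5.3) together have norm at most $\delta/2$. Lemma 4.1(a) and Hoeffding's inequality then give, for some $c>0$ and all large $j$,
$$e_j(d)\le2|\mathbb X|e^{-cn/L^2}\le2|\mathbb X|e^{-b_j/L_j^4}.$$
This bound is summable by (5.2). Apply Theorem 4.4(a). ■

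### 5.2. A Lower Bound for Black-Box Estimators

An estimator with direct access to $P_d$ could solve the AEE exactly, so a lower bound must exclude such access. Call an estimator *black-box with budget $\{b_j\}$* if $\hat h_j(d)$ is computed from $j$, $d$, $r_d$, auxiliary randomness, and at most $|\mathbb X|b_j$ sampled transitions of $P_d$. The states from which it samples may be chosen adaptively. The estimator (5.3) is of this type. A standard two-point change of measure shows that its budget condition cannot be weakened.

**PROPOSITION 5.2:** *Suppose that (5.1) fails. For every black-box estimator with budget $\{b_j\}$ that satisfies (H1) in all recurrent MDPs, there is a three-state recurrent MDP in which SBPI almost surely selects a suboptimal rule infinitely often.*

**PROOF:** Take $\gamma\in(0,1)$ with $\sum_j\gamma^{b_j}=\infty$. Choose $\epsilon\in(0,1/2)$ with $[(1-2\epsilon)/(1+2\epsilon)]^3\ge\gamma$. We use two variants, labeled $+$ and $-$, of the example in [9, Sect. 3].

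State 0 has reward 0 and two actions. Action $\alpha$ leads to states 1 and 2 with probabilities $3/4$ and $1/4$, and action $\beta$ reverses these probabilities. States 1 and 2 have reward 1 and one action each. They return to themselves with probabilities $1/2\pm\epsilon$ and $1/2$, respectively, and otherwise lead to 0. For either rule $d$, we have $g_d<1$ and
$$h_d(1)-h_d(0)=\frac{1-g_d}{1/2\mp\epsilon},\qquad h_d(2)-h_d(0)=2(1-g_d).$$
Thus $\phi(d)=\{\alpha\}$ in model $+$, and $\phi(d)=\{\beta\}$ in model $-$.

The map $\Gamma$ is the same in both models. Any record of at most $3b_j$ transitions has probability under $+$ at least $\gamma^{b_j}$ times its probability under $-$. Hence
$$e_j^+(\alpha)=P^+\big(\Gamma(\hat h_j(\alpha))=\beta\big)\ge\gamma^{b_j}\big(1-e_j^-(\alpha)\big).$$
By (H1) in model $-$, we have $\sum_je_j^+(\alpha)=\infty$. Apply Proposition 4.5 to model $+$. ■

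### 5.3. The Ratio Estimator

Let the MDP be recurrent. Fix a reference state $o$ and a rule $d$, which we suppress in the notation. Put $f=r_d-g_d$, and let $h$ solve the AEE with $h(o)=0$. For a regenerative cycle $X_0=o,X_1,\dots,X_\tau=o$, define
$$N(x)=\sum_{k<\tau}I(X_k=x),\qquad R(x)=\sum_{k\le l<\tau}I(X_k=x),\qquad Y(x)=\sum_{k\le l<\tau}I(X_k=x)f(X_l).$$
Let $\mu(x)=EN(x)>0$. The Markov property gives $EY(x)=\mu(x)h(x)$.

Bars denote averages over $n$ independent cycles, and $g^n$ is the average reward per step in those cycles. The ratio estimator of [9, Sect. 5.3] is
$$h^n(x)=\frac{\bar Y(x)-(g^n-g_d)\bar R(x)}{\bar N(x)},\tag{5.4}$$
with value 1 if $\bar N(x)=0$. Note that $h^n(o)=0$.

The variable $Y(x)$ is quadratic in the cycle length, so a single cycle of length of order $\sqrt n$ can cause an error. We compute the probability of this event in four lemmas. The first is a logarithmic form of Nagaev's single-jump principle [16].

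**LEMMA 5.3:** *Let $\bar W$ be the mean of $n$ independent copies of a square-integrable variable $W$. Let $\Delta>0$ and $\kappa\in(0,\infty]$. If $\limsup_{t\to\infty}t^{-1/2}\log P(W>t)\le-\kappa$, then*
$$\limsup_{n\to\infty}n^{-1/2}\log P(\bar W-EW\ge\Delta)\le-\kappa\sqrt\Delta.$$
*If $t^{-1/2}\log P(W>t)\to-\kappa$, then the displayed sequence converges to $-\kappa\sqrt\Delta$.*

**PROOF:** We may assume that $EW=0$. Fix $0<k<\kappa$, and put $s=k/\sqrt{n\Delta}$ and $W'=WI(W\le n\Delta)$. Then $EW'\le0$ and $sW'\le k\sqrt{W^+}$. Therefore
$$Ee^{sW'}\le1+\tfrac12s^2E\big[W^2e^{k\sqrt{W^+}}\big]=1+O(1/n).$$
Markov's inequality gives
$$P(\bar W\ge\Delta)\le nP(W>n\Delta)+O(1)e^{-k\sqrt{n\Delta}}.$$
Let $k\uparrow\kappa$. For the lower bound, require the first summand to exceed $n(\Delta+\epsilon)$ and the others to total at least $-n\epsilon$. The latter event has probability tending to 1. Let $\epsilon\downarrow0$. ■

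Since the chain is finite and irreducible, $P(\tau>t)=O(e^{-\kappa_0t})$ for some $\kappa_0>0$.

**LEMMA 5.4:** *For every $x$ and every $\epsilon>0$,*
$$n^{-1/2}\log P\big(|h^n(x)-\bar Y(x)/\mu(x)|>\epsilon\big)\to-\infty.\tag{5.5}$$
*Moreover, $\limsup_nn^{-1/2}\log P(\|h^n-h\|>\epsilon)<0$.*

**PROOF:** For $K>E\tau^2$, Lemma 5.3 gives
$$\limsup_nn^{-1/2}\log P\big(\overline{\tau^2}>K\big)\le-\kappa_0\sqrt{K-E\tau^2}.$$
Both $N(x)$ and the mean-zero variable $\sum_{l<\tau}f(X_l)$ have finite moment generating functions near zero. The difference $g^n-g_d$ is the sample mean of the latter divided by $\bar\tau\ge1$. Hence, for $0<\eta<\mu(x)/2$, the probability that $|\bar N(x)-\mu(x)|>\eta$ or $|g^n-g_d|>\eta$ decays exponentially in $n$.

We have $|Y(x)|\le\|f\|\tau^2$ and $R(x)\le\tau^2$. Outside the events just considered, the difference in (5.5) is therefore at most a constant times $\eta K$. Choose $\eta$ to make this less than $\epsilon$, and then let $K\to\infty$. This proves (5.5). The last assertion follows by applying Lemma 5.3 to $\pm Y(x)$. ■

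For a convex set $\Theta\subseteq\mathbb R^2$ with the origin in its interior, define
$$\omega(\Theta)=\min\big\{\operatorname{area}(\Theta\cap[0,\infty)^2),\ \operatorname{area}(\Theta\cap(-\infty,0]^2)\big\}\in(0,\infty].$$
The next lemma is a version, for open curves and signed area, of the isoperimetric inequality in the Minkowski plane [5]. Its proof follows the idea of Clarke's dual variational principle [8].

**LEMMA 5.5:** *Suppose also that $\Theta$ is compact, and let $\sigma(y)=\max_{\theta\in\Theta}\theta\cdot y$. For $\xi\in L^2([0,1];\mathbb R^2)$, put $S(\xi)=\iint_{s<t}\xi_1(s)\xi_2(t)\,ds\,dt$. Then*
$$\Big(\int_0^1\sigma(\xi(t))\,dt\Big)^2\ge4\,\omega(\Theta)\,S(\xi).$$

**PROOF:** The functional $\mathcal E(\xi)=\int\sigma(\xi)^2$ is convex, continuous, and coercive. The form $S$ is sequentially weakly continuous, because its kernel is square integrable. Hence $\nu=\min\{\mathcal E(\xi):S(\xi)=1\}$ is attained and positive. By homogeneity, $\mathcal E\ge\nu S$ everywhere.

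The quantity $S(\xi)$ is the line integral of $y_1\,dy_2$ along the curve $y(t)=\int_0^t\xi$. Traversing this curve at constant $\sigma$-speed preserves $S$ and changes $\mathcal E$ to $(\int\sigma(\xi))^2$. It therefore suffices to prove $\nu\ge4\omega(\Theta)$. The same observation and the Cauchy–Schwarz inequality show that a minimizer $\xi$ has $\sigma(\xi)=\sqrt\nu$ almost everywhere.

The gradient of $S$ at this minimizer is $u(t)=\big(\int_t^1\xi_2,\int_0^t\xi_1\big)$. For $\eta\in L^2$ and $0<\epsilon<1$, convexity gives
$$\mathcal E(\xi+\eta)-\mathcal E(\xi)\ge\frac{\mathcal E(\xi+\epsilon\eta)-\mathcal E(\xi)}\epsilon\ge\nu\,\frac{S(\xi+\epsilon\eta)-S(\xi)}\epsilon.$$
The right side tends to $\nu\int u\cdot\eta$ as $\epsilon\downarrow0$. Taking $\eta$ to be rational vectors times indicators of measurable sets, we find that, for almost every $t$,
$$\nu u(t)\in\partial(\sigma^2)(\xi(t))=2\sqrt\nu\,\partial\sigma(\xi(t)).$$

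Thus $\theta(t)=\frac12\sqrt\nu\,u(t)$ lies on $\partial\Theta$ and satisfies $\theta\cdot\xi=\sqrt\nu$ almost everywhere. By continuity, it lies on $\partial\Theta$ for all $t$. Since $\theta'=\frac12\sqrt\nu\,(-\xi_2,\xi_1)$,
$$\theta_1\theta_2'-\theta_2\theta_1'=\nu/2.$$
So $\theta$ moves counterclockwise along $\partial\Theta$ and sweeps area $\nu/4$, counted with multiplicity. It starts with $\theta_2(0)=0$ and ends with $\theta_1(1)=0$. It must therefore sweep the whole first or third quadrant of $\Theta$, and $\nu/4\ge\omega(\Theta)$. ■

Now suppose that the restriction of $P_d$ to $\mathbb X\setminus\{o\}$ is irreducible and nonzero. For a function $w$ on this set, put $\psi=(w,f)$ and
$$\Pi_\theta(y,y')=P_d(y,y')e^{\theta\cdot\psi(y')},\qquad y,y'\ne o,\quad\theta\in\mathbb R^2.$$
Let $\Lambda(\theta)$ be the logarithm of the spectral radius of $\Pi_\theta$, and let
$$\Theta_w=\{\theta:\Lambda(\theta)\le0\}.\tag{5.6}$$

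We use standard Perron–Frobenius facts (see [10, Sect. 3.1]). The function $\Lambda$ is smooth and convex, and $\Lambda(0)<0$. If $\Lambda(\theta)=0$ and $u_\theta$ is a positive right eigenvector of $\Pi_\theta$, then
$$\tilde P_\theta(y,y')=\Pi_\theta(y,y')u_\theta(y')/u_\theta(y)$$
is an irreducible stochastic matrix. Differentiating the eigenvalue equation shows that the stationary mean of $\psi$ under $\tilde P_\theta$ is $\nabla\Lambda(\theta)$.

Tails of order $e^{-c\sqrt t}$ are known for the area under a random walk excursion [18]. The following lemma finds the constant for the functional needed here.

**LEMMA 5.6:** *Under this irreducibility assumption, $Q=\sum_{1\le k\le l<\tau}w(X_k)f(X_l)$ satisfies*
$$\lim_{t\to\infty}t^{-1/2}\log P(Q>t)=-2\sqrt{\omega(\Theta_w)}.$$

**PROOF:** *Upper bound.* Take a convex polygon $\Theta'$ with the origin in its interior and all vertices in $\{\Lambda<0\}$. Such polygons exhaust the interior of $\Theta_w$, so $\omega(\Theta')$ can be made to approach $\omega(\Theta_w)$. Let $\sigma$ be the support function of $\Theta'$.

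Fix $K>0$, $\epsilon\in(0,1)$, and an integer $m$. For $s>0$, put $\ell=\lceil Ks/m\rceil$ and
$$\xi^i=\sum_{k=(i-1)\ell+1}^{i\ell}\psi(X_k)I(k<\tau),\qquad i=1,\dots,m.$$
Let $\xi$ be the step function equal to $m\xi^i$ on $((i-1)/m,i/m]$. Then
$$S(\xi)=\sum_{i<k}\xi^i_1\xi^k_2+\tfrac12\sum_i\xi_1^i\xi_2^i.$$
On $\{\tau\le Ks\}$, the quantities $Q$ and $S(\xi)$ differ only in terms from within a block, and so by at most $2\|w\|\|f\|m\ell^2$. Choose $m$ so that this is at most $\epsilon s^2$ for large $s$. By Lemma 5.5, the event $\{Q>s^2,\ \tau\le Ks\}$ then implies
$$\sum_i\sigma(\xi^i)\ge2s\sqrt{(1-\epsilon)\omega(\Theta')}.\tag{5.7}$$

Let $\theta$ be a vertex of $\Theta'$. Suppose that the cycle is still running, in state $y\ne o$, at time $(i-1)\ell$. Summing over the number of steps for which it survives in block $i$ bounds the conditional mean of $e^{\theta\cdot\xi^i}$ by $\sum_{k\ge0}(\Pi_\theta^k1)(y)$. This is finite because $\Lambda(\theta)<0$. The first block needs one further bounded factor for the step out of $o$, and a block after the end of the cycle contributes 1.

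Since $e^{\sigma(\xi^i)}$ is at most the sum of $e^{\theta\cdot\xi^i}$ over the vertices, successive conditioning shows that $E\exp\sum_i\sigma(\xi^i)$ is bounded in $s$. Markov's inequality and (5.7) give
$$\limsup_{s\to\infty}s^{-1}\log P(Q>s^2)\le-\min\Big\{\kappa_0K,\ 2\sqrt{(1-\epsilon)\omega(\Theta')}\Big\}.$$
Let $K\to\infty$ and $\epsilon\downarrow0$, and enlarge $\Theta'$.

*Lower bound.* We may assume that $\omega=\omega(\Theta_w)<\infty$. The quadrant of $\Theta_w$ with area $\omega$ is convex and has nonempty interior, so it is bounded. Start at the point of $\partial\Theta_w$ on the horizontal side of this quadrant, and solve
$$\theta'=\big(-\partial_2\Lambda(\theta),\ \partial_1\Lambda(\theta)\big).$$
The solution remains on $\{\Lambda=0\}$. By convexity,
$$\theta_1\theta_2'-\theta_2\theta_1'=\theta\cdot\nabla\Lambda(\theta)\ge-\Lambda(0)>0.$$
It therefore sweeps the quadrant counterclockwise and reaches the vertical axis at a finite time $T$. With $\xi(t)=\nabla\Lambda(\theta(t))$, Green's formula gives
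$$\int_0^T\theta\cdot\xi\,dt=2\omega,\qquad\iint_{0<u<t<T}\xi_1(u)\xi_2(t)\,du\,dt=-\int\theta_2\,d\theta_1=\omega.\tag{5.8}$$

Fix $m$, and put $\theta^i=\theta(iT/m)$ and $\ell=\lfloor sT/m\rfloor$. Choose $y\ne o$ with $P_d(o,y)>0$. Define a law $\tilde P$ on paths by setting $X_1=y$ and then making $\ell$ transitions with each of $\tilde P_{\theta^1},\dots,\tilde P_{\theta^m}$ in turn. Let $\xi^i$ be the sum of $\psi$ over the states entered in block $i$. By the ergodic theorem,
$$\xi^i/s\to(T/m)\nabla\Lambda(\theta^i)\qquad\text{in }\tilde P\text{-probability as }s\to\infty.\tag{5.9}$$

The eigenvector factors telescope within each block. Hence the original probability of each such path is at least $c_m\exp(-\sum_i\theta^i\cdot\xi^i)$ times its $\tilde P$-probability, where $c_m>0$ does not depend on $s$. After the last block, the original chain returns to $o$ within $|\mathbb X|$ steps with probability bounded away from zero. When it does,
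$$\Big|Q-\sum_{i<k}\xi^i_1\xi^k_2\Big|\le\|w\|\|f\|T^2s^2/m+O(s).$$

Given $\epsilon\in(0,\omega)$, choose $m$ so large that $\|w\|\|f\|T^2/m<\epsilon/3$ and the Riemann sums for (5.8) are accurate to $\epsilon/3$. By (5.9), there is $c>0$ such that, for all large $s$,
$$P\big(Q>(\omega-\epsilon)s^2\big)\ge c\,e^{-(2\omega+\epsilon)s}.$$
Set $t=(\omega-\epsilon)s^2$, and let $\epsilon\downarrow0$. ■

When $D^*=\{d\}$, define for each $x$ and each $a\ne d(x)$
$$\Delta_{xa}=r_d(x)-r(x,a)+(p_{x,d(x)}-p_{xa})h>0,\qquad w_{xa}(y)=\frac{p_{xa}(y)-p_{x,d(x)}(y)}{\mu(y)}.$$

**PROPOSITION 5.7:** *Let SBPI use the estimator (5.4) with $n_j\to\infty$ cycles at iteration $j$.*

*(a) SBPI is almost surely absorbed in $D^*$ in every recurrent MDP if and only if*
$$\sum_je^{-\epsilon\sqrt{n_j}}<\infty\qquad\text{for every }\epsilon>0.\tag{5.10}$$
*For nondecreasing $\{n_j\}$, this is equivalent to $n_j/(\log j)^2\to\infty$.*

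*(b) Suppose that the MDP is recurrent, that $D^*=\{d\}$, and that the restriction of $P_d$ to $\mathbb X\setminus\{o\}$ is irreducible and nonzero. Put*
$$\kappa=2\min_{x,\ a\ne d(x)}\sqrt{\Delta_{xa}\,\omega(\Theta_{w_{xa}})}\in(0,\infty].\tag{5.11}$$
*Then $n_j^{-1/2}\log e_j(d)\to-\kappa$, and*
$$P(d_j=d\text{ for all large }j)=\begin{cases}1&\text{if }\liminf_jn_j/(\log j)^2>\kappa^{-2},\\0&\text{if }\limsup_jn_j/(\log j)^2<\kappa^{-2}.\end{cases}$$

**PROOF:** We begin with (b). An error from $d$ occurs if
$$(p_{xa}-p_{x,d(x)})(h^n-h)>\Delta_{xa}$$
for some $x$ and $a\ne d(x)$. It can occur only if one of the corresponding weak inequalities holds. By (5.5), outside an event of probability smaller than $e^{-K\sqrt n}$ for every fixed $K$ and large $n$, the left side is within $\epsilon$ of
$$\sum_{y\ne o}w_{xa}(y)\big(\bar Y(y)-EY(y)\big)=\bar Q-EQ.$$
Here $Q$ is the variable of Lemma 5.6 with $w=w_{xa}$. Apply Lemmas 5.3 and 5.6 at the levels $\Delta_{xa}\pm2\epsilon$, let $\epsilon\downarrow0$, and take the finite union over $(x,a)$. This gives the stated limit.

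In the first case of (b), $e_j(d)\le j^{-1-\eta}$ for some $\eta>0$ and all large $j$. In the second, $e_j(d)\ge1/j$ for all large $j$. Condition (H1) follows from Lemmas 4.1(a) and 5.4, so Proposition 4.5 completes the proof of (b).

For sufficiency in (a), Lemmas 4.1(a) and 5.4 give $c>0$ such that $e_j(d)\le e^{-c\sqrt{n_j}}$ for every $d$ and all large $j$. Proposition 4.5 applies.

For necessity, take two states, $o$ and 1, with rewards 0 and 1. Under the rule $d$, let all transition probabilities equal $1/2$. Give state $o$ a second action that leads surely to 1 and earns $-1/2-\Delta$, where $\Delta>0$. This model is recurrent, with $g_d=1/2$ and $h(1)=\mu(1)=1$. The second action has gap $\Delta$, so $D^*=\{d\}$. Since $w(1)=f(1)=1/2$,
$$\Theta_w=\{\theta:\theta_1+\theta_2\le2\log2\},\qquad\omega(\Theta_w)=2(\log2)^2,\qquad\kappa=\sqrt{8\Delta}\,\log2.$$
If the series in (5.10) diverges for some $\epsilon$, choose $\Delta$ with $\kappa<\epsilon$. Then $\sum_je_j(d)=\infty$ by (b), and absorption has probability 0. The statement about nondecreasing sequences follows as it did for (5.1). ■

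*Remark 5.8:* In the last example, $Y(1)=\tau(\tau-1)/4$ with $\tau$ geometric, so $Y(1)$ has no exponential moment. The proof of [9, Prop. 5.9] asserts that it has one, although finite polynomial moments are enough for that proposition. The heavier tail explains why $n_j\sim(\log j)^{3/2}$ can fail for the ratio estimator, even though a budget of that order satisfies (5.1).

## 6. CONCLUSIONS

For consistent estimators with nondegenerate noise, the long-run behavior of SBPI is governed by the error probabilities on the set $V$. Their summability is equivalent to making finitely many errors, and it implies eventual gain optimality in every finite MDP. In unichain models it is also equivalent to absorption in $D^*$. Condition (5.1) characterizes the budgets with which a consistent black-box estimator can succeed in all models, and (5.10) does the same for the ratio estimator in recurrent models.

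Two questions remain. Outside the recurrent class an error need not reduce the gain, and our exact criterion for eventual gain optimality, Theorem 4.4(d), is less explicit than (4.1). It would also be useful to extend the constant (5.11) to models with several optimal rules, or in which removing the reference state destroys irreducibility.
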